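# Positive definiteness of alignment kernels over reversible edit systems and the entropy of edit histories

Claude

*Autonomous unpublished manuscript*

## Abstract

The alignments that underlie an edit distance often fail to form a transitive mapping system, and the coverings that repair this defect have been found one kernel at a time. We give an exact criterion for *reversible edit systems*. This class includes the rewriting of strings and ranked trees by finitely many symmetric linear rules with nonempty sides. The alignment kernel of such a system is a finite sum over sets of non-overlapping operations. We compare it with the countably infinite sum over *histories*, that is, over edit scripts counted up to reordering of independent operations. We prove that the alignment kernel is positive definite for every local evaluation system if and only if the sum over histories converges whenever the weights are scaled by a factor less than one. With unit costs, this says that the inverse temperature $\gamma$ is at least the exponential growth rate of the number of histories. One construction provides a covering for every system in the class. If each operation overlaps at most $D\ge2$ others, then $\gamma\ge 1+\ln D$ suffices, whatever the size of the objects. We also determine three exact thresholds. For instance, the soft restricted Damerau–Levenshtein kernel with unit costs is positive definite over all finite alphabets if and only if $\gamma\ge\ln(3+2\sqrt3)$.

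**Keywords:** mapping kernel, edit distance, covering, Lovász local lemma

## 1. Introduction

A mapping kernel compares two objects through a set $M_{x,y}$ of pairs of their components:
$$K(x,y)=\sum_{(x',y')\in M_{x,y}}\kappa(\psi_x(x'),\psi_y(y')).$$
The family $\{M_{x,y}\}$ is the *mapping system*. It is *transitive* if $(x',y')\in M_{x,y}$ implies $(y',x')\in M_{y,x}$, and if $(x',y')\in M_{x,y}$ and $(y',z')\in M_{y,z}$ imply $(x',z')\in M_{x,z}$. The kernel $\kappa$ and the maps $\psi_x$ form the *evaluation system*, which is *converging* if all the sums converge absolutely. Throughout, a kernel is called positive definite when its Gram matrices are positive semidefinite.

**Theorem 1 (Shin and Kuboyama (2008) for finite sets; Shin (2011))** *A system of countable sets $M_{x,y}$ is transitive if and only if $K$ is positive definite for every converging evaluation system with positive definite $\kappa$.*

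Shin (2011) introduced infinite sums in order to treat finite systems that are not transitive. His *covering technique* expands each term of the given kernel into a series, so that all the new terms together form a transitive system. He found such expansions for the soft Levenshtein kernel and for the global alignment kernel of Cuturi et al. (2007), and proposed the study of further non-transitive systems.

The other general tools give sufficient conditions. Cortes et al. (2004) use factorizations of transducers, Shin (2014) gives a condition on generalized alignments, and Marteau and Gibet (2015) add a regularizing term. For the global alignment kernel, a 2026 result of Tanaka, reported by Cho and Jang (2026), shows that the known sufficient condition is necessary. We know of no analogue of Theorem 1 for general sets of edit operations.

Adjacent transpositions already show the difficulty. One transposition aligns $abc$ with $bac$, and another aligns $bac$ with $bca$. The two overlap, and their composite is not an alignment. Closing the alignments under composition produces edit scripts of unbounded length.

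This paper shows that the convergence of the sum over this closure decides positive definiteness. We work with reversible edit systems, in which operations can be undone and non-overlapping operations commute (Definition 2). The results are as follows.

1. The alignment kernel is positive definite for every local evaluation system exactly when the sum over histories converges after any uniform reduction of the weights (Theorem 5). This holds both for objects of all sizes and for objects of size at most $L$. As in Theorem 1, necessity refers to all evaluation systems.
2. Whenever the sum over histories converges, it has an explicit transitive covering (Theorem 9). So the soft minimum over *all* histories also yields a positive definite kernel.
3. Shearer's form of the Lovász local lemma implies convergence. When each operation overlaps boundedly many others, the critical inverse temperature is therefore bounded independently of the size of the objects (Corollary 13).
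4. We find exact thresholds for swaps along the edges of a graph, for the restricted Damerau–Levenshtein distance over arbitrary finite alphabets, and for slope-constrained time warping with a constant local kernel (Section 4.2).

We use several ideas from other fields. Axioms close to ours appear in concurrency theory (Bracho et al., 1997) and in reconfiguration (Ghrist and Peterson, 2007). Histories are a form of the heaps of Cartier and Foata (1969) and Viennot (1986). Their inversion formula was extended to systems with finitely many states by Abbes (2019); see also Abbes et al. (2020). Our covering carries over to partial orders the idea of cutting a random walk at its maximum (Sparre Andersen, 1953).

## 2. Extension to reversible edit systems

This section defines the two kernels and states the main theorem, which is proved in Section 3.

### 2.1. Edit systems

**Definition 2** *A* reversible edit system *consists of the following.*

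- *A set $\mathcal X$ of objects. Each $x$ has a size $|x|\in\mathbb N$, and there are finitely many objects of each size.*
- *Pairwise disjoint finite sets $E_x$ of operations. Each $e\in E_x$ has a result $xe\in\mathcal X$, a weight $w(e)>0$ and a reverse $\bar e\in E_{xe}$, with $(xe)\bar e=x$, $\bar{\bar e}=e$ and $w(\bar e)=w(e)$. We put $\delta(e)=|xe|-|x|$.*
- *A symmetric irreflexive relation $\parallel$ on each $E_x$, called independence, and an operation $f/e\in E_{xe}$ for each pair $f\parallel e$. We put $e^\parallel=\{f: f\parallel e\}$.*

*These must satisfy three axioms.*

*(E1) The map $f\mapsto f/e$ is a bijection from $e^\parallel$ onto $\bar e^{\,\parallel}$, with inverse $g\mapsto g/\bar e$. It preserves $w$, $\delta$ and $\parallel$.*

*(E2) If $e\parallel f$, then $\overline{e/f}=\bar e/(f/e)$. In particular, $(xe)(f/e)=(xf)(e/f)$.*

*(E3) If $e,f,g$ are pairwise independent, then $(g/e)/(f/e)=(g/f)/(e/f)$.*

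One reads $f/e$ as "$f$, performed after $e$". In the following examples, an operation is a rule together with a place where it applies. Independence means disjointness of the places, and $f/e$ is the same rule applied to the same untouched part.

- **Strings** over a finite alphabet, with a finite symmetric set of rules $u\to v$ between nonempty strings.
- **Trees** over a finite ranked alphabet, with a finite symmetric set of rules. Each side of a rule must contain at least one symbol, and each variable must occur once on each side. Rotations are an example.
- **Labelings** of a finite set of vertices, edges or pixels by a finite alphabet, with a symmetric set of rules that each read and rewrite a specified set of sites.

The axioms hold because an operation neither creates nor destroys an occurrence of a rule that is disjoint from it. Insertions and deletions in strings have an empty side, and are added separately in Section 4.2.2.

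### 2.2. Histories and alignments

A *script* from $x$ to $y$ is a sequence of operations that successively turn $x$ into $y$. An *exchange* replaces two consecutive steps $(e,f/e)$ by $(f,e/f)$. A *history* is a class of scripts under exchanges. Its length $\ell(h)$ is the number of steps, $w(h)$ is the product of their weights, and $\delta(h)$ is the total change of size. Histories are composed by concatenation.

In a partially ordered set, an *ideal* is a downward closed subset and a *filter* is an upward closed subset. The next lemma is of a kind familiar in concurrency theory. Appendix A proves it from our axioms.

**Lemma 3** *Each history $h$ has a partially ordered set $P(h)$ of $\ell(h)$ events with the following properties.*

1. *The scripts of $h$ correspond bijectively to the linear extensions of $P(h)$. Exchanges correspond to transpositions of adjacent incomparable events. Each event $v$ has a well-defined size change $\delta(v)$.*
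2. *Factorizations $h=h_1h_2$ correspond bijectively to ideals $I$, with $P(h_1)=I$ and $P(h_2)=P(h)\setminus I$.*
3. *Reversing the scripts of $h$ gives a history $\bar h$. Its order is dual to $P(h)$, and its size changes are negated.*
4. *Histories from $x$ whose order is an antichain correspond bijectively to pairwise independent subsets of $E_x$. The subset consists of the first steps of the scripts.*

We call the histories in part 4 *alignments*, and identify them with these subsets. For strings, an alignment is a choice of non-overlapping rule occurrences.

The *peak* of a history is the largest size of an object visited by any of its scripts. For $L\in\mathbb N\cup\{\infty\}$, let $\mathcal X_L=\{x:|x|\le L\}$. Let $A_{x,y}$ be the finite set of alignments from $x$ to $y$. Let $H^L_{x,y}$ be the countable set of histories from $x$ to $y$ with peak at most $L$.

### 2.3. Main theorem

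**Definition 4** *A* local evaluation system *assigns a real Hilbert space $\mathcal H_x$ to each object and a linear map $R(e):\mathcal H_x\to\mathcal H_{xe}$ to each $e\in E_x$, so that*
$$\|R(e)\|\le1,\qquad R(\bar e)=R(e)^*,\qquad R(f/e)R(e)=R(e/f)R(f)\quad\text{for }e\parallel f.$$

Composing along a script defines $R(h)$ for every history. A *datum* is a pair $(x,\xi)$ with $\xi\in\mathcal H_x$, and its size is $|x|$. Typically, $x$ is a shape and $\xi$ is the tensor product of the feature vectors of its labels under a positive definite label kernel. The map $R(e)$ then acts on the factors that $e$ touches.

The *alignment kernel* and the *history kernel* are
$$K\big((x,\xi),(y,\xi')\big)=\sum_{c\in A_{x,y}}w(c)\langle R(c)\xi,\xi'\rangle,\qquad
G_L\big((x,\xi),(y,\xi')\big)=\sum_{h\in H^L_{x,y}}w(h)\langle R(h)\xi,\xi'\rangle .$$
The simplest case has $\mathcal H_x=\mathbb R$, $R=1$, $\xi=\xi'=1$ and $w=\exp(-\gamma\cdot\mathsf{cost})$. Then $-\gamma^{-1}\ln K$ is the soft minimum of the cost over alignments, and $-\gamma^{-1}\ln G_\infty$ is the soft minimum over all histories. Finally, put
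$$\Gamma_L(x,y;s)=\sum_{h\in H^L_{x,y}}s^{\ell(h)}w(h).$$

**Theorem 5** *For every reversible edit system and every $L\in\mathbb N\cup\{\infty\}$, the following are equivalent.*

1. *$\Gamma_L(x,y;s)<\infty$ for all $x,y\in\mathcal X_L$ and all $0\le s<1$.*
2. *For every local evaluation system, the alignment kernel is positive definite on the data of size at most $L$.*

Define the *entropy* of the system by
$$\eta_L=\sup_{x,y\in\mathcal X_L}\ \limsup_{n\to\infty}\frac1n\ln\#\{h\in H^L_{x,y}:\ell(h)=n\}.$$
The root test gives the following form of the theorem.

**Corollary 6** *If every operation has weight $\exp(-\gamma)$, then condition 2 holds if and only if $\gamma\ge\eta_L$.*

## 3. A proof of Theorem 5

Real functions on histories form an associative algebra with involution:
$$(ab)(h)=\sum_{h=h_1h_2}a(h_1)b(h_2),\qquad a^*(h)=a(\bar h).$$
The sum is finite, and $(ab)^*=b^*a^*$. The unit $1$ is the indicator of the empty histories. We use the following elements, all fixed by $*$.

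- $\zeta_L$ is the indicator of the histories with peak at most $L$, and $\zeta=\zeta_\infty$.
- $\pi$ is the indicator of the empty histories at objects of $\mathcal X_L$.
- $\mu(h)=(-1)^{\ell(h)}$ if $h$ is an alignment, and $\mu(h)=0$ otherwise.
- $\mu_L=\pi\mu\pi$ is the restriction of $\mu$ to alignments with both ends in $\mathcal X_L$.

By Lemma 3, $(\mu\zeta)(h)$ is the sum of $(-1)^{\#I}$ over all sets $I$ of minimal events of $h$. This gives the Cartier–Foata identity $\mu\zeta=1$.

### 3.1. 1 implies 2

We cut each history at its largest intermediate object and break ties at random. The probability of a given cut turns out to be a product of two factors, each depending on one half only.

Give each event $v\in P(h)$ the value $\theta(v)=(\delta(v),g_v)$, where the $g_v$ are independent standard normal variables. Order $\mathbb Z\times\mathbb R$ lexicographically, and extend $\theta$ additively to sets of events. Define
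$$p(h)=\Pr\big[\theta(U)>0\text{ for every nonempty filter }U\text{ of }P(h)\big].$$
Then $p=1$ on empty histories, and $p(h)=0$ whenever $\delta(h)<0$.

**Lemma 7** *For every $L$, we have $p\pi p^*=\zeta_L$. In particular, $pp^*=\zeta$.*

**Proof** Fix $h$, starting at $x$, and write $P=P(h)$. Almost surely, distinct subsets of $P$ have distinct values, so a unique ideal maximizes $\theta$. We claim that an ideal $I$ is this maximizer exactly when

(i) $\theta(U)>0$ for every nonempty filter $U$ of $I$, and

(ii) $\theta(J)<0$ for every nonempty ideal $J$ of $P\setminus I$.

The conditions are necessary because $I\setminus U$ and $I\cup J$ are ideals of $P$. Conversely, let $I'\ne I$ be an ideal. Then $U=I\setminus I'$ is a filter of $I$, and $J=I'\setminus I$ is an ideal of $P\setminus I$. Under (i) and (ii),
$$\theta(I')=\theta(I)-\theta(U)+\theta(J)<\theta(I).$$

Let $h=h_1h_2$ be the factorization at $I$. Conditions (i) and (ii) involve disjoint sets of variables, so they are independent. The first has probability $p(h_1)$. The second has probability $p(\bar h_2)$, by Lemma 3(3) and the symmetry of the normal distribution. Hence $I$ is the maximizer with probability $p(h_1)p^*(h_2)$.

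The object at the cut has size $|x|+\sum_{v\in I}\delta(v)$. Since the order is lexicographic, this size equals the peak of $h$ when $I$ is the maximizer. The probabilities of the cuts at objects of $\mathcal X_L$ therefore add up to $\zeta_L(h)$. ■

The next lemma follows the Wiener–Hopf method for inverting a truncated Toeplitz operator.

**Lemma 8** $\mu_L\zeta_L=\pi$.

**Proof** Put $q=\mu p$. Then $qp^*=\mu\zeta=1$, so for nonempty $h$,
$$q(h)=-\sum_{h=h_1h_2,\ \ell(h_2)>0}q(h_1)p^*(h_2).$$
Since $p^*$ vanishes where $\delta>0$, induction on the length shows that $q$ does too. Thus $\pi q\pi=\pi q$. Likewise $\pi p\pi=p\pi$, since $p$ vanishes where $\delta<0$. Therefore
$$\mu_L\zeta_L=\pi\mu(\pi p\pi)p^*=(\pi q\pi)p^*=\pi qp^*=\pi.\qquad■$$

**Theorem 9** *Suppose that $\Gamma_L(x,y;1)<\infty$ for all $x,y\in\mathcal X_L$, and fix a local evaluation system. On the data of size at most $L$, both $G_L$ and $K$ are mapping kernels over a transitive countable mapping system, with converging positive definite evaluation systems. Hence both are positive definite.*

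**Proof** For data $(x,\xi)$ and $(y,\xi')$, take all pairs $(h,k)$ of histories that start at $x$ and $y$ respectively and end at the same object. This mapping system is countable and transitive.

Given a function $a$ on histories, let $\kappa$ be the inner product of $\bigoplus_z\mathcal H_z$, and put $\psi_{(x,\xi)}(h)=a(h)w(h)R(h)\xi$. The term of the pair $(h,k)$ is
$$a(h)a(k)\,w(h\bar k)\,\langle R(h\bar k)\xi,\xi'\rangle .$$
The evaluation system is converging provided that $\sum_{h:x\to y}(|a|\,|a|^*)(h)\,w(h)<\infty$. In that case we may group the terms by $h\bar k$, and the mapping kernel equals
$$\sum_{h:x\to y}(aa^*)(h)\,w(h)\,\langle R(h)\xi,\xi'\rangle. \tag{1}$$

First take $a=p\pi\ge0$. By Lemma 7, $aa^*=\zeta_L$. The system is converging by hypothesis, and (1) is $G_L$.

Next take $a=\mu_Lp\pi$. By Lemmas 7 and 8, $aa^*=\mu_L\zeta_L\mu_L=\mu_L$. Moreover, $|a|\,|a|^*\le|\mu_L|\,\zeta_L\,|\mu_L|$ pointwise. The weighted sum of the right side is a finite linear combination of values $\Gamma_L(\cdot,\cdot;1)$, so this system is converging too. Now $-R$ is also a local evaluation system, and with $-R$ in place of $R$, (1) is $K$.

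Theorem 1 gives positive definiteness in both cases. ■

For $L=\infty$ and $a=p$, the map $(h,k)\mapsto h\bar k$ is a covering in the sense of Shin (2011): it is onto, and each fiber sums to the term of one history.

Assume now condition 1. For $0<s<1$, Theorem 9 applies to the weights $sw$. The alignment kernel is a finite sum, so letting $s\to1$ gives condition 2.

### 3.2. 2 implies 1

Assume condition 2. Define the matrix
$$\Lambda(s)_{x,y}=\sum_{c\in A_{x,y}}(-s)^{\ell(c)}w(c).$$
The scalar evaluation $R=-s$ shows that $\Lambda(s)$ is positive semidefinite on $\mathcal X_L$ for $0\le s<1$. We need a strict bound, and obtain it from an evaluation system that can record which operations were used.

Fix $s\in[0,1)$ and put $r=\sqrt{1-s^2}>0$. Let $\mathcal H_x$ have the orthonormal basis $\{[x,B]:B\subseteq E_x\}$. For $e\in E_x$ and $B\subseteq e^\parallel$, define
$$\begin{aligned}
R(e)[x,B]&=-s\,[xe,B/e]+r\,[xe,B/e\cup\{\bar e\}],\\
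R(e)[x,B\cup\{e\}]&=r\,[xe,B/e]+s\,[xe,B/e\cup\{\bar e\}].
\end{aligned}$$
Let $R(e)$ vanish on the other basis vectors.

**Lemma 10** *This is a local evaluation system. For an alignment $c$ from $y$ to $x$,*
$$R(c)[y,\emptyset]=\sum_{B\subseteq\bar c}r^{\#B}(-s)^{\ell(c)-\#B}\,[x,B]. \tag{2}$$

**Proof** The matrix $O=\begin{pmatrix}-s&r\\ r&s\end{pmatrix}$ is orthogonal and symmetric. With (E1), this gives $\|R(e)\|\le1$ and $R(\bar e)=R(e)^*$.

Let $e\parallel f$. By (E1), $R(f/e)R(e)$ vanishes on $[x,B]$ unless $B_0=B\setminus\{e,f\}$ lies in $e^\parallel\cap f^\parallel$. In that case it acts on three parts of $B$ separately.

- It sends $B_0$ to $(B_0/e)/(f/e)$.
- It applies $O$ to the indicator of $e$, which becomes the indicator of $\bar e/(f/e)=\overline{e/f}$.
- It applies $O$ to the indicator of $f$, which becomes the indicator of $\overline{f/e}$.

By (E3), this description is symmetric in $e$ and $f$, which proves the commutation rule.

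For (2), write $c=c'g$, where $g$ is a last step. By Lemma 3 and (E2), $\overline{c'}\subseteq g^\parallel$ and $\bar c=\overline{c'}/g\cup\{\bar g\}$. Induction on the length gives the formula. ■

For an alignment $b$ at $y$, write $d\parallel b$ if $d$ is an alignment at $y$ and each operation of $d$ is independent of each operation of $b$.

**Lemma 11** *Let $b$ be an alignment at $y\in\mathcal X_L$ with $yb\in\mathcal X_L$. There is a finite constant $C=C(y,b,s)$ with the following property. If $F:\mathcal X\to\mathbb R$ has finite support in $\mathcal X_L$, and $F(yd)=0$ for every nonempty $d\parallel b$, then*
$$F(y)^2\le C\cdot F^{\mathsf T}\Lambda(s)F.$$

**Proof** The alignment kernel of the system in Lemma 10 defines a symmetric bilinear form $Q$ on the algebraic direct sum of the spaces $\mathcal H_x$, $x\in\mathcal X_L$. By condition 2, $Q$ is positive semidefinite. Put $\hat F=\sum_zF(z)[z,\emptyset]$ and $v=[yb,\bar b]$. By (2), $Q(\hat F,\hat F)=F^{\mathsf T}\Lambda(s)F$.

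Again by (2), the terms of $Q(\hat F,v)$ come from the alignments $c$ that end at $yb$ and satisfy $\bar c\supseteq\bar b$. By Lemma 3, such a $\bar c$ factors as $\bar b\,d$ with $d$ an alignment at $y$, and its term is a multiple of $F(yd)$.

For $e\in b$ and $g\in d$, some script of $\bar c$ has the consecutive steps $(\bar e,g)$. These can be exchanged, because $P(\bar c)$ is an antichain. Hence $g\parallel e$, and so $d\parallel b$. By hypothesis, only the empty $d$ contributes:
$$Q(\hat F,v)=r^{\ell(b)}w(b)F(y).$$
The Cauchy–Schwarz inequality gives the claim, with $C=Q(v,v)\,r^{-2\ell(b)}w(b)^{-2}$. ■

We can now complete the proof. Let $L'\le L$ be finite, and let $\Lambda_{L'}(s)$ be the restriction of $\Lambda(s)$ to the finite set $\mathcal X_{L'}$.

*The matrix $\Lambda_{L'}(s)$ is nonsingular for $0\le s<1$.* Let $F\neq0$ be supported in $\mathcal X_{L'}$, and choose $y$ of largest size in its support. Choose $b$ maximal among the alignments at $y$ whose operations all have $\delta\le0$. Then $|yb|\le|y|$. By maximality, every operation of a nonempty $d\parallel b$ has $\delta>0$, so $|yd|>|y|$ and $F(yd)=0$. Lemma 11 gives $F^{\mathsf T}\Lambda(s)F>0$.

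*The series $\Gamma_{L'}$ converge.* Multiply the identity of Lemma 8 by $s^{\ell(h)}w(h)$ and sum over the histories with given ends. This gives
$$\Lambda_{L'}(s)\,\Gamma_{L'}(\cdot,\cdot;s)=\mathrm{Id}$$
as matrices of formal power series. So each $\Gamma_{L'}(x,y;s)$ is the Taylor series of a rational function with no pole in $[0,1)$. Pringsheim's theorem says that a series with nonnegative coefficients and finite radius of convergence is singular at that radius (Flajolet and Sedgewick, 2009, Theorem IV.6). The radius is therefore at least $1$. This proves condition 1 for finite $L$.

*The case $L=\infty$.* Fix $s<1$. For each $x$, apply Lemma 11 with a maximal alignment at $x$. Its hypothesis on $F$ is then vacuous, so $F(x)^2\le C_x\,F^{\mathsf T}\Lambda(s)F$ for every finitely supported $F$.

Take $L'\ge\max(|x|,|y|)$ and $F=\Gamma_{L'}(\cdot,y;s)$. Then $F^{\mathsf T}\Lambda(s)F=F(y)$. It follows that $F(y)\le C_y$, and then that
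$$\Gamma_{L'}(x,y;s)\le\sqrt{C_xC_y}.$$
The bound does not depend on $L'$. Monotone convergence gives $\Gamma_\infty(x,y;s)<\infty$, and Theorem 5 is proved. ■

## 4. Locating the threshold

Theorem 5 turns positive definiteness into a counting problem. We give a local test for the latter, and then examine three kernels.

### 4.1. A local test for convergence

Fix $\beta>0$ and put $u(h)=w(h)\beta^{\delta(h)}$. For $S\subseteq E_x$, let
$$Z_x(S)=\sum_{\text{alignments }c\subseteq S}(-1)^{\ell(c)}u(c).$$
Positivity of these numbers is the condition of Shearer (1985) for the Lovász local lemma. Estimates like the following are used in the algorithmic form of that lemma (Kolipaka and Szegedy, 2011).

**Proposition 12** *If $Z_x(S)>0$ for all $x$ and all $S\subseteq E_x$, then $\Gamma_\infty(x,y;1)\le\beta^{|x|-|y|}/Z_y(E_y)$.*

**Proof** Consider the histories $h$ from $x$, of length less than $n$, none of whose scripts starts with an operation in $S$. Let $Y_n(x,S)$ be the sum of $u(h)Z_{xh}(E_{xh})$ over them. We prove $Y_n(x,S)\le Z_x(S)$ by induction on $n$ and, for fixed $n$, by downward induction on $S$.

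The case $n=0$ is trivial. If $S=E_x$, only the empty history occurs, and the bound holds. Otherwise choose $e\notin S$. A history counted by $Y_n(x,S)$ is either counted by $Y_n(x,S\cup\{e\})$ or has the form $eh'$. In the second case no script of $h'$ starts in $(S\cap e^\parallel)/e$, since an exchange would then give a first step in $S$. By induction and (E1),
$$Y_n(x,S)\le Z_x(S\cup\{e\})+u(e)Z_x(S\cap e^\parallel)=Z_x(S).$$
Now take $S=\emptyset$, keep the histories that end at $y$, and let $n\to\infty$. ■

**Corollary 13** *Suppose that each operation fails to be independent of at most $D\ge2$ others at the same object. If all weights are at most $(D-1)^{D-1}/D^D$, then the alignment kernel is positive definite on all data, for every local evaluation system. In particular, $\eta_\infty<1+\ln D$.*

**Proof** Consider a finite graph of maximum degree at most $D$, with nonnegative vertex weights below $(D-1)^{D-1}/D^D$. The alternating weighted sum over its independent sets is positive (Shearer, 1985; see also Scott and Sokal, 2005). So Proposition 12 applies with $\beta=1$ to the weights $sw$, for every $0<s<1$, and Theorem 5 gives the first claim. The second follows from Corollary 6, because $(1+1/(D-1))^{D-1}<\exp(1)$. ■

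Every string or tree system of Section 2.1 has such a $D$, which depends only on its rules.

### 4.2. Examples

Throughout, $t=\exp(-\gamma)$. In each example we also show that the threshold is attained by an ordinary label kernel.

#### 4.2.1. Swaps along the edges of a graph

Fix a finite graph with vertex set $V$ and at least one edge. Regard a matching $c$ as the permutation that swaps the two ends of each of its edges. For labelings $x,y$ of $V$ and a label kernel $\lambda$, put
$$K(x,y)=\sum_{c}t^{\#c}\prod_{v\in V}\lambda(x_v,y_{c(v)}).$$
The matching polynomial $m_V(z)=\sum_c(-1)^{\#c}z^{\#V-2\#c}$ has only real roots. Its largest root $\rho$ is at most $2\sqrt{\Delta-1}$ when all degrees are at most $\Delta\ge2$ (Heilmann and Lieb, 1972).

**Theorem 14** *If $\gamma\ge2\ln\rho$, then $K$ is positive definite for every positive definite $\lambda$. If $\gamma<2\ln\rho$, it is not positive definite for the Kronecker delta on $\#V$ labels.*

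**Proof** Take one object, whose operations are the edges. Let disjoint edges be independent, with $\bar e=e$ and $f/e=f$. Let $R(e)$ swap two factors in the tensor power, indexed by $V$, of the feature space of $\lambda$. The alignment kernel is then $K$. By $\mu\zeta=1$, the generating function of the histories is $1/\sum_c(-t)^{\#c}$, whose radius of convergence is $\rho^{-2}$. Corollary 6 gives the first claim.

Now let $z=t^{-1/2}<\rho$. Some derivative $m_V^{(k)}(z)$ with $k\ge0$ is negative, since otherwise Taylor's formula would give $m_V(\rho)>0$. Because $m_V'=\sum_vm_{V\setminus\{v\}}$, there is $U\subseteq V$ whose induced subgraph has $m_U(z)<0$. Fix a labeling with distinct labels. Permute its labels on $U$ in all ways, and use the signs of the permutations as coefficients. The resulting quadratic form is $(\#U)!\,z^{-\#U}m_U(z)<0$. ■

#### 4.2.2. Block edits and the Damerau–Levenshtein kernel

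Let $\Sigma$ be a finite alphabet, and let $\mathcal R$ be a finite symmetric set of pairs of nonempty strings. Consider two-row tables with the following columns. A match $(a,a)$ costs $0$. A replacement $(a,b)$ with $a\ne b$, a deletion $(a,-)$, an insertion $(-,b)$ and a block from $\mathcal R$ each cost $1$. Let $K_{\mathcal R}(x,y)$ be the sum of $t^{\mathsf{cost}}$ over all tables whose rows spell $x$ and $y$.

For $\mathcal R=\emptyset$, this is the soft Levenshtein kernel of Shin (2011). For $\mathcal R=\{(ab,ba):a\neq b\}$, it is the soft version of the restricted Damerau–Levenshtein distance.

**Theorem 15** *Let $\gamma>0$.*

1. *For each $\mathcal R$ there is $\gamma_0$ such that $K_{\mathcal R}$ is positive definite on $\Sigma^*$ whenever $\gamma\ge\gamma_0$.*
2. *The Damerau–Levenshtein kernel is positive definite over every finite alphabet if and only if $\gamma\ge\ln(3+2\sqrt3)$.*

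**Proof** Identify a kernel $k$ with the formal series $\sum k(x,y)\,x\otimes y$. The product of series is the convolution of Haussler (1999), which preserves positive definiteness. Put
$$\Phi=\sum_aa\otimes a,\qquad W=\Big(1+\sum_aa\Big)\otimes\Big(1+\sum_aa\Big),\qquad T=\sum_{(u,v)\in\mathcal R}u\otimes v.$$
The series of a single column is $\Pi=(1-t)\Phi+t(W-1)+tT$, and $K_{\mathcal R}=(1-\Pi)^{-1}$.

*Sufficiency.* Let $K_0=(1+t-(1-t)\Phi-tT)^{-1}$. Then
$$K_{\mathcal R}=\sum_{j\ge0}(tK_0W)^jK_0 .$$
The sum converges coefficientwise, because $tK_0W$ has constant term $t/(1+t)<1$. Since $W$ is positive definite, it suffices to treat $K_0$.

Put $\alpha=(1-t)/(1+t)$. Then $K_0(x,y)$ is $(1+t)^{-1}\alpha^{(|x|+|y|)/2}$ times the alignment kernel of the string system $\mathcal R$ with weights
$$w(u\to v)=\frac{t}{1+t}\,\alpha^{-(|u|+|v|)/2}.$$
These weights tend to $0$ with $t$, so Corollary 13 gives part 1. For transpositions, $D=2$ and $w=t(1+t)/(1-t)^2$. Corollary 13 then applies when
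$$(1-t)^2\ge4t(1+t),\qquad\text{that is,}\qquad t\le\frac1{3+2\sqrt3}. \tag{3}$$

*Necessity in part 2.* Use the letters $a_1,\dots,a_n$, $a'_1,\dots,a'_n$ and $b_1,\dots,b_N$. Fix a real $\sigma$ with $2t|\sigma|+t\sigma^2<1$. Map strings multiplicatively into the exterior algebra on $\omega_1,\dots,\omega_n$ by
$$a_i\mapsto\omega_i,\qquad a_i'\mapsto-\omega_i,\qquad b_j\mapsto\sigma/N.$$
Let $F(x)$ be the coefficient of $\omega=\omega_1\cdots\omega_n$ in the image of $x$.

The sum $\sum_{x,y}K_{\mathcal R}(x,y)F(x)F(y)$ converges absolutely for large $N$. Indeed, a contributing table has at most $2n$ columns that contain some $a_i$ or $a_i'$. The remaining kinds of column have total absolute weight $2t|\sigma|+t\sigma^2+O(1/N)<1$. If the kernel is positive definite, the sum is thus nonnegative.

In the ordinary tensor square of the exterior algebra, put $z=2\sum_i\omega_i\otimes\omega_i$. Then $z^n=2^nn!\,\omega\otimes\omega$, and our map sends
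$$\Phi\mapsto z+\frac{\sigma^2}{N},\qquad W\mapsto(1+\sigma)^2,\qquad T\mapsto-z^2+\frac{2\sigma^2z}{N}+\frac{\sigma^4(N-1)}{N^3}.$$
So $\Pi$ maps to a polynomial $\Pi_N(z)$, and the sum above equals $2^nn!$ times the coefficient of $z^n$ in $1/(1-\Pi_N(z))$. Let $N\to\infty$. Since $n$ is arbitrary, all Taylor coefficients of
$$\frac1{1-2t\sigma-t\sigma^2-(1-t)z+tz^2}$$
are nonnegative. By Pringsheim's theorem the denominator has a real root, so
$$(1-t)^2\ge4t(1-2t\sigma-t\sigma^2).$$
The choice $\sigma=0$ gives $t\le3-2\sqrt2<1/3$. Hence $\sigma=-1$ is also admissible, and it gives (3). ■

For $\mathcal R=\emptyset$, the kernel $K_0$ is diagonal with positive entries, and we recover Shin's result for every $\gamma>0$.

#### 4.2.3. Time warping with a slope constraint

The slope constraint $P=1$ of Sakoe and Chiba (1978) allows the steps $(1,1)$, $(2,1)$ and $(1,2)$. Penalizing the last two by the factor $t$ gives the recursion
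$$K_{i,j}=\lambda(x_i,y_j)\big[K_{i-1,j-1}+t\lambda(x_{i-1},y_j)K_{i-2,j-1}+t\lambda(x_i,y_{j-1})K_{i-1,j-2}\big].$$
Here $K_{0,0}=1$, and all other entries with a nonpositive index are zero. The kernel $K(x,y)$ is the last entry.

**Theorem 16** *Suppose that $\lambda$ and $C^2\lambda-\lambda^2$ are positive definite, where $C>0$. If $Ct\le1/\sqrt{27}$, then $K$ is positive definite on time series of all lengths. If $\lambda(a,a)=1$ for some $a$ and $t>1/\sqrt{27}$, it is not.*

For $\lambda\equiv1$, the threshold is therefore exactly $\gamma=\frac12\ln27$. For $\lambda(a,b)=\exp(-|a-b|)$ on $\mathbb R$, comparing Fourier transforms shows that one may take $C=\sqrt2$.

**Proof** Use strings over one letter, with the rules $a\leftrightarrow aa$ and weight $Ct$. Let $\phi$ be the feature map of $\lambda$. By hypothesis, $\phi(a)\mapsto\phi(a)\otimes\phi(a)/C$ extends to a contraction on the closed span of the features. Let a split act by this map on one tensor factor, and let a merge act by its adjoint. The alignment kernel is then $K$.

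Apply Proposition 12 with $\beta=\sqrt3$. A split has $u\le1/3$, and a merge has $u\le1/9$. Given $S$, let $Z_k$ be the alternating sum for the operations of $S$ that lie within the first $k$ letters. Then $Z_0=1$ and
$$Z_k=(1-u_k)Z_{k-1}-u'_kZ_{k-2},\qquad 0\le u_k\le\tfrac13,\quad0\le u_k'\le\tfrac19,\quad u'_1=0.$$
Induction gives $Z_k\ge Z_{k-1}/3>0$. Theorem 9 now proves the first claim.

For the second claim we use a continuation argument that goes back to Calabi (1953). On the constant series $a^m$, $m\ge0$, the kernel has the generating function
$$k(\sigma,\tau)=\frac1{1-\sigma\tau(1+t\sigma+t\tau)}.$$
Including $m=0$ is harmless, since $K_{0,n}=0$ for $n>0$. If $K$ is positive definite, then $k(\sigma,\tau)=\langle v(\sigma),v(\tau)\rangle$ for small real $\sigma,\tau$, where $v$ is a power series with values in a Hilbert space.

For $\sigma\le0$, we have $1-\sigma^2-2t\sigma^3\ge1-1/(27t^2)>0$. So there is $\varepsilon>0$ such that $k$ is analytic on the bidisc of radius $\varepsilon$ about $(\sigma_0,\sigma_0)$, for every $\sigma_0\in[-1/t,0]$.

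Suppose that $v$ represents $k$ near such a point. The squared norm of its $m$-th Taylor coefficient there is the $(m,m)$ coefficient of $k$. Its Taylor series thus has radius at least $\varepsilon$, and it represents $k$ within that radius. In finitely many steps we continue $v$ analytically to $\sigma=-1/t$.

The identities $\langle v(\sigma),v(0)\rangle=1$ and $\|v(\sigma)\|^2=k(\sigma,\sigma)$ persist under continuation. Since $\|v(0)\|=1$, they force $k(\sigma,\sigma)\ge1$. But $k(-1/t,-1/t)=t^2/(1+t^2)<1$. ■

## 5. Conclusion

For reversible edit systems, convergence of the sum over histories plays the part that transitivity plays in Theorem 1. It characterizes positive definiteness of the alignment kernel for all local evaluation systems, and a single covering construction works wherever the sum converges. With unit costs, the critical inverse temperature is the entropy of the histories.

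The criterion has two limits. A particular evaluation system may remain positive definite below the entropy, and Theorem 5 does not say when this happens. Also, operations that can be repeated at one place within an alignment, as in unconstrained time warping, fall outside Definition 2. We treated insertions in strings by a separate argument, and it remains open to include such operations in the general theory.

## Appendix A. A proof of Lemma 3

Write $\tau_i$ for the exchange of steps $i$ and $i+1$. By (E1), it applies to consecutive steps $(e,g)$ exactly when $g\parallel\bar e$, and applying it twice restores the script.

*Reversal.* Let $e\parallel f$, $e'=\overline{f/e}$ and $f'=\overline{e/f}$. By (E2) and (E1), $f'\parallel e'$ and $f'/e'=\bar e$. Symmetrically, $e'/f'=\bar f$. The reverses of $(e,f/e)$ and $(f,e/f)$ are therefore $(e',f'/e')$ and $(f',e'/f')$. So reversal carries exchanges to exchanges.

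*Braid relations.* If $|i-j|\ge2$, then $\tau_i$ and $\tau_j$ do not affect each other. Suppose that $\tau_i,\tau_{i+1},\tau_i$ can be applied in succession. By (E1), the three steps have the form
$$\big(e,\ f/e,\ (g/f)/(e/f)\big)$$
with $e,f,g$ pairwise independent, and the result is $\big(g,\ f/g,\ (e/f)/(g/f)\big)$. By (E3), the sequence $\tau_{i+1},\tau_i,\tau_{i+1}$ also applies, and has the same result. The converse follows by reversal.

We now use Tits's solution of the word problem (Björner and Brenti, 2005, Theorem 3.3.1). A word in adjacent transpositions can be turned into any reduced word for the same permutation by braid moves, including commutations, and by deletions of $\tau_i\tau_i$. Hence:

($\ast$) If a word applies to a script, then every reduced word for the same permutation applies, and gives the same script.

*Part 1.* Fix a script of $h$ and name its steps. These names are the events. Let them move with the exchanges, which preserves $\delta$ by (E1). Let $\mathcal C$ be the set of orderings of the names that can be reached. By ($\ast$), each member of $\mathcal C$ determines one script, and every shortest path of adjacent transpositions between two members is realized by exchanges.

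Let $P(h)$ be the intersection of the orderings in $\mathcal C$. Suppose that incomparable events $u,v$ are adjacent in $o\in\mathcal C$. Some $o'\in\mathcal C$ has them in the opposite order. Transposing them in $o$ is the first step of a shortest path to $o'$, so it is an exchange. The linear extensions of a finite partial order are connected by such transpositions. Hence $\mathcal C$ is the set of all linear extensions of $P(h)$.

It remains to show that different linear extensions give different scripts. The first $k$ steps depend only on the first $k$ names, since the other names can be rearranged without touching them. Suppose that two extensions first differ at position $k$, with names $u$ and $v$. Without changing their first $k$ steps, we may assume that they continue with $u,v$ and $v,u$ respectively and agree afterwards. They then differ by one exchange. Their $k$-th steps are independent, and so distinct.

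*Parts 2 and 3.* In a factorization $h=h_1h_2$, the events of $h_1$ form an ideal, which exchanges inside $h_1$ or $h_2$ do not alter. Conversely, the linear extensions that begin with an ideal $I$ are connected by transpositions inside $I$ and inside its complement. So they determine one factorization, and its factors carry the induced orders. Part 3 follows from the statement on reversal.

*Part 4.* List a pairwise independent set $c$ in any order. Perform its first operation $e$, replace each remaining $f$ by $f/e$, and continue. By (E3), transposing two neighbors in the list changes the script by one exchange. Thus $c$ determines a history whose order is an antichain and whose set of first steps is $c$.

Conversely, let $P(h)$ be an antichain, and let $e_v$ be the first step of the scripts that begin with the event $v$. A script that begins with $u,v$ admits an exchange there, so it begins with $(e_u,e_v/e_u)$. The operations $e_v$ are therefore pairwise independent, and induction on the length shows that $h$ is the history they determine. ■
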